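\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Fc}{\mathcal F}
\newcommand{\Vc}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\CONS}{\textnormal{\textsc{Cons}}_{\mathrm{CoT}}}

\title{Two Evaluations per Token:\\ The Inference Cost of Optimal Chain-of-Thought Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altabaa, Lafferty, and Montasser showed that a token-wise vote of $O(\log(T/\delta))$ consistent generators learns chains-of-thought of length $T$ with a sample complexity independent of $T$. We ask how many of these generators have to be run. Consider learners that call a consistency oracle on subsamples of their data and may evaluate $k\ge1$ generators per token, on average over test prompts. For classes of Graph dimension $d\gtrsim\log\log T$, we show that the optimal sample complexity is
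\[
\Theta\left(\frac{d+\log(1/\delta)}{\eps}+(2-k)_+\frac{d\log(T/\eps)}{\eps}+\frac{d\log T\,\log(1/\eps)}{(k-2)_++\sqrt{\eps\log(1/\eps)}}\right).
\]
There is a threshold at $k=2$. With any fixed smaller budget, an ensemble of arbitrary size needs as many examples as a single generator, up to a constant. With any fixed larger budget, $\log T$ multiplies $\log(1/\eps)$ instead of $1/\eps$. The upper bound holds for every $d$. It comes from a decoder that starts with two generators and moves to larger committees when they disagree, and it uses no unlabeled prompts.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A reasoning model is trained once and then run on many prompts. A method that saves demonstrations by spending more computation on each token may therefore be a poor bargain. Ensembles are the basic example: voting improves generalization, but each vote takes a forward pass. This paper determines how much inference such a saving requires.

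\paragraph{Autoregressive Learning with an Inference Budget.}
We work in the model of Joshi et al.~\cite{Joshi}. A generator $f\colon\Sigma^\star\to\Sigma$ turns a prompt $x$ into a chain-of-thought (CoT) of length $T$ by repeatedly appending its own prediction. The learner sees i.i.d.\ pairs $(x,y)\sim P$, where $y$ is the chain produced on $x$ by an unknown $f_\star\in\Fc$. It reaches $\Fc$ through an oracle $\CONS$, which returns a member of $\Fc$ that reproduces any given sequence of training examples.

The learner outputs a \emph{decoder}, a procedure that answers a prompt by adaptively evaluating the trained generators. The \emph{cost} of a run is its number of evaluations divided by $T$. For a decoder $D$, let $\err(D)$ be the probability that its output differs from $y$ in some token, and let $\cost(D)$ be its expected cost, both for $(x,y)\sim P$. A single generator has cost $1$, and a token-wise vote of $N$ generators has cost $N$. We write $n^\star(k)$ for the number of examples needed to guarantee $\err(D)\le\eps$ and $\cost(D)\le k$ with probability $1-\delta$. Section~\ref{sec:prelim} gives the full definition.

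\paragraph{Prior Work.}
One consistent generator learns with a sample complexity that carries a factor $\log T$ \cite{Joshi}, and this factor cannot be removed for an arbitrary oracle \cite[Theorem~6.2]{Li}. Hanneke, Mehalel, and Moran~\cite{HMM} obtained a bound free of $T$ that involves the dual VC dimension. Li~\cite{Li} found the optimal bound, using a one-inclusion predictor. Altabaa, Lafferty, and Montasser~\cite{ALM} then showed that bagging attains $O((d+\log(1/\delta))/\eps)$, where $d$ is the Graph dimension. This is optimal for binary tokens.

Their vote evaluates $\Theta(\log(T/\delta))$ generators at each step of each chain. They remove this overhead by distillation, which needs two further resources: unlabeled prompts, and an oracle that minimizes the empirical CoT risk on samples that are not realizable. Their work leaves open whether the overhead is inherent in the original model.
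\begin{center}
\emph{How many generators must be evaluated per token\\ to learn a chain-of-thought from a given number of demonstrations?}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Reference} & \textbf{Evaluations per Token} & \textbf{Sample Complexity}\\
\midrule
\cite{Joshi} & $1$ & $O(d\log(2T)\log(1/\eps)/\eps)$\\
\cite{ALM} & $\Theta(\log T)$ & $O(d/\eps)$\\
\midrule
\textbf{This work} & $1\le k\le2-\Omega(1)$ & $\Theta(d\log(T/\eps)/\eps)$\\
(Theorem~\ref{thm:law}) & $k=2$ & $\Theta\bigl(d/\eps+d\log T\sqrt{\log(1/\eps)/\eps}\bigr)$\\
 & $k\ge2+\Omega(1)$ & $\Theta\bigl(d/\eps+d\log T\log(1/\eps)/k\bigr)$\\
\bottomrule
\end{tabular}
\caption{Learning from a consistency oracle without unlabeled prompts, at constant confidence.}
\label{tab:main}
\end{table}

\section{Our Contributions}
\label{sec:contrib}

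We determine $n^\star(k)$ up to universal constants for every real $k\ge1$; see Table~\ref{tab:main}. Algorithm~1 trains its generators on the same bootstraps as \cite{ALM}, but decodes differently. It runs two generators for as long as they agree. At a disagreement it passes to a pair of larger committees, and it never returns to a smaller pair on that prompt. We use the abbreviations
\begin{equation}
\label{eq:params}
\alpha=\frac{d+\log(1/\delta)}{n},\qquad
\rho=\frac{d\log T}{n},\qquad
\eta=\alpha+\frac dn\log\frac{nT}{d},\qquad
\Lambda=\eta+\rho\log\frac1\eps .
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\centerline{\textbf{Algorithm 1: A Cascade of Bagged Committees}}
\smallskip
\textbf{Input:} Samples $S$ and $V$ of size $n$ each, parameters $d,\eps,\delta$, and a $\CONS$ oracle.

1. Put $N_0=1$ and $N_j=2^{j+3}$ for $j\ge1$. Let $J$ be the least $j\ge1$ with $N_j\ge\rho/\eps$.

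2. To \emph{draw a generator}, choose $m$ uniformly in $\{n/4,\dots,n-1\}$ and call $\CONS$ on $m$ uniform draws, with replacement, from the first $m$ examples of $S$.

3. A \emph{cascade} has two committees $A_j,B_j$ at each level $j=0,\dots,J$. Each is the plurality vote, with fixed tie-breaking, of $N_j$ independently drawn generators.

4. On a prompt $x$, a cascade starts at level $j=0$. For $t=1,\dots,T$:

\hspace*{1.5em}(a) while $j<J$ and $A_j(x\circ\widehat y_{1:t-1})\ne B_j(x\circ\widehat y_{1:t-1})$, increase $j$ by one;

\hspace*{1.5em}(b) emit $\widehat y_t=A_j(x\circ\widehat y_{1:t-1})$.

\textbf{Output:} Among $R=\lceil\log_2(3/\delta)\rceil$ independent cascades, one with the least average on $V$ of the score $\1\{\widehat y\ne y\}/\eps+(\text{cost of the run}-2)/\Lambda$.
\end{minipage}}
\end{center}

\begin{theorem}
\label{thm:cascade}
Let $\Fc$ have Graph dimension at most $d$, where $d\ge1$, and fix any $\CONS$ oracle and any realizable $P$. Let $\eps,\delta\in(0,1/e]$, and let $n\ge(d+\log(1/\delta))/\eps$ be divisible by $4$. With probability at least $1-\delta$, the output $D$ of Algorithm~1 satisfies
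\[
\err(D)=O(\eps)\qquad\text{and}\qquad\cost(D)\le2+O(\Lambda).
\]
In particular, $\cost(D)\le2+O\bigl(\eps\log(1/\eps)\log(2T)\bigr)$.
\end{theorem}

The sample complexity of \cite{ALM} is thus attained at a cost that tends to $2$ as $\eps\to0$. The saving is in the average computation: the decoder stores $O(\log(2T))$ generators, and a rare prompt may use all of its levels. Our second theorem shows that the cascade, randomly mixed with a single generator, is optimal at every budget. Write $a_+=\max\{a,0\}$.

\begin{theorem}
\label{thm:law}
There is a universal constant $C$ such that, for $|\Sigma|\ge2$, $T\ge1$, $d\ge C\log\log(16T)$, $\eps,\delta\le1/C$, and every real $k\ge1$,
\[
n^\star(k)=\Theta\Biggl(\;
\underbrace{\frac{d+\log(1/\delta)}{\eps}}_{\Phi_1}
+\underbrace{(2-k)_+\frac{d\log(T/\eps)}{\eps}}_{\Phi_2}
+\underbrace{\frac{d\log T\,\log(1/\eps)}{(k-2)_++\sqrt{\eps\log(1/\eps)}}}_{\Phi_3}\;\Biggr).
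\]
The implied constants are universal, and the upper bound holds for all $d\ge1$.
\end{theorem}

In particular, the budget needed to learn from $O(d/\eps)$ examples at constant confidence is of order $1+\eps\log(1/\eps)\log T$, including the factor $\log(1/\eps)$.

\begin{remark}[Scope of the Lower Bound]
The learner may train on any number of subsamples and store all the results. Its decoder may choose generators adaptively, look ahead, and backtrack. Black-box access to $\Fc$ is essential, since a decoder that knows $\Fc$ can run the predictor of \cite{Li} at no cost in this accounting. The lower bound does not cover learners that use unlabeled prompts or call the oracle on synthetic examples.
\end{remark}

\begin{remark}
For binary tokens, the condition on $d$ is necessary up to the value of $C$. The dual VC dimension is $O(2^d)$, so at constant confidence $O(2^d)$ voters learn from $O(d/\eps)$ examples \cite[Remark~2]{ALM}. For fixed $\eps$ and $2^d=o(\log T)$, this is $o(\Phi_3)$.
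\end{remark}

\section{Overview of Proof Ideas}

\paragraph{Two Generators Rarely Share Their First Mistake.}
The key step in \cite{ALM}, adapted from \cite{Montasser}, selects one step of each chain before the sample is drawn. We select $s$ steps, for every $s$. Let $w_s$ be the probability that a random consistent generator errs somewhere in the worst set of $s$ steps. Then $\E w_s^2=O(d\log(2s)/n)$. The $s$-th most likely position of the \emph{first} mistake has probability at most $w_s/s$. Two independent generators therefore share their first mistake with probability at most $\sum_s\E w_s^2/s^2=O(d/n)$, whatever the length of the chain. Outside this event, a disagreement occurs before any wrong token is emitted.

\paragraph{The Price of Escalation.}
A committee of size $N\ge16$ errs with probability $O(\alpha+\rho/N)$. The next level costs $O(N)$, so each level adds about $\rho$ to the expected cost, and $O(\log(1/\eps))$ levels matter. In the other direction, a decoder can omit the second generator on a fraction of order $\eps/\eta$ of the prompts. At $k=2$ this saving has to pay for the escalations. When $\eta$ is of order $\rho$, the balance $\eps/\rho\approx\rho\log(1/\eps)$ gives the square root in $\Phi_3$.

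\paragraph{Many Noise Levels in One Class.}
In the lower bound, every available generator is a noisy copy of the target on unseen prompts. On most prompts the noise is very sparse, and a decoder has to read almost every token twice. The other prompts form tiers. For $L=L_1,2L_1,4L_1,\dots$, one tier has mass about $dL/n$ and noise rate $2^{-\Theta(L)}$. It requires about $(\log T)/L$ evaluations per token, so it adds about $\rho$ to the cost. Using an independent class for each tier would multiply the dimension by the number of tiers and cancel the gain. We instead couple the tiers by a percolation on a tree, in which $O(d)$ mistakes in high tiers nearly determine the generator on all lower tiers.

\section{Technical Definitions}
\label{sec:prelim}

Logarithms are natural unless a base is shown, and $\lesssim$ and $\gtrsim$ hide universal constants. We assume the usual measurability conditions.

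\paragraph{Mistakes and Dimension.}
For $z=(x,y)\in\Sigma^\star\times\Sigma^T$ and a generator $f$, let
\[
M(f,z)=\{t\in[T]:f(x\circ y_{1:t-1})\ne y_t\},
\]
where $\circ$ denotes concatenation. Then $f$ generates $y$ from $x$ exactly when $M(f,z)=\varnothing$. A distribution or a sample is \emph{realizable} if this holds almost surely for some $f_\star\in\Fc$. A $\CONS$ oracle is a deterministic map from realizable samples $S$ to generators $\widehat f_S\in\Fc$ with $M(\widehat f_S,z)=\varnothing$ for all $z\in S$. The \emph{Graph dimension} of $\Fc$ is the VC dimension of the sets $\{(u,\sigma)\in\Sigma^\star\times\Sigma:f(u)\ne\sigma\}$, $f\in\Fc$. For binary-valued generators it equals the VC dimension of $\Fc$.

\paragraph{Learners and Decoders.}
A learner is a randomized procedure that knows $d,T,\eps,\delta,k$, but not $\Fc$. It may call $\CONS$ on any finite sequence of its training examples, and it receives the answer as a black box. It may evaluate these black boxes on any string that extends a training prompt. None of this is charged.

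The learner outputs a decoder, which may be randomized and may store anything obtained in training. On a prompt $x$, the decoder adaptively evaluates stored generators on strings $x\circ u$ of its choice, and then outputs a string in $\Sigma^T$. Learners and decoders halt whatever answers they receive. Both $\err(D)$ and $\cost(D)$ average over the decoder's coins.

Finally, $n^\star(k)$ is the least sample size at which some learner achieves $\err(D)\le\eps$ and $\cost(D)\le k$ with probability at least $1-\delta$, for every class of Graph dimension at most $d$, every oracle, and every realizable $P$.

\paragraph{Mistake Profiles.}
For a distribution $Q$ on $\Fc$ and an integer $s\ge1$, define
\[
w_s(Q,z)=\max_{U\subseteq[T],\,|U|\le s}\ \Pr_{f\sim Q}\bigl[M(f,z)\cap U\ne\varnothing\bigr].
\]
This is nondecreasing in $s$ and convex in $Q$. The analysis in \cite{ALM} concerns $w_1$. Let $Q_S$ be the law of $\widehat f_{S'}$ for $S'\sim\Unif(S)^{|S|}$, and let $S_{\le m}$ be the first $m$ examples of $S$. Step~2 of Algorithm~1 draws from $\bar Q_S$, the average of $Q_{S_{\le m}}$ over $n/4\le m<n$.

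\section{Proof of Theorem~\ref{thm:cascade}}

\subsection{The Mistake Profile of Bagging}

We use two known results.

\begin{lemma}[Consistent selectors]
\label{lem:known}
Let $\mathcal E$ be a class of sets with growth function $\Gamma$ and VC dimension at most $v$, where $v\ge1$. Let $S\sim\mu^m$, and let $E(S)\in\mathcal E$ be a deterministic function of $S$ that is almost surely disjoint from $S$.
\begin{enumerate}
\item[(a)] \textup{\cite{AHLZ,RZ}} $\E_{z\sim\mu}\bigl[\Pr_S[z\in E(S)]^2\bigr]\lesssim v/m$.
\item[(b)] \textup{\cite{BEHW}} $\Pr_S[\mu(E(S))>\beta]\le2\Gamma(2m)2^{-\beta m/2}$ for every $\beta\ge8/m$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Suffix averaging {\cite[Theorem~2.1]{ACSZ}}]
\label{lem:suffix}
Let $S\mapsto Q_S$ be invariant under permutations of $S$, let $L(Q,z)\in[0,1]$ be a loss, and let $4$ divide $n$. Suppose that $\sum_iL(Q_{S_{-i}},z_i)\le M_0$, with $M_0\ge1$, for every realizable $S=(z_1,\dots,z_m)$ with $2\le m\le n$. Here $S_{-i}$ omits $z_i$. Then, for realizable $P$, with probability at least $1-\delta$ over $S\sim P^n$,
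\[
\frac4{3n}\sum_{m=n/4}^{n-1}\E_{z\sim P}L(Q_{S_{\le m}},z)\lesssim\frac{M_0+\log(2/\delta)}{n}.
\]
\end{lemma}

To obtain this form from \cite{ACSZ}, regard the pair $(Q_S,x)$ as the prediction at $x$.

\begin{lemma}[Profile bound]
\label{lem:profile}
In the setting of Theorem~\ref{thm:cascade}, with probability at least $1-\delta/3$ over $S$,
\[
\E_{z\sim P}\,w_T(\bar Q_S,z)\lesssim\eta
\qquad\text{and}\qquad
\E_{z\sim P}\,w_s(\bar Q_S,z)^2\lesssim\alpha+\frac{d\log s}{n}\quad\text{for all }s\ge1 .
\]
\end{lemma}

\begin{proof}
We follow the argument of \cite{ALM} for $s=1$. First let $\mu$ be any realizable distribution, let $m\le n$, and let $Q$ be the law of $\widehat f_{S'}$ for $S'\sim\mu^m$. For each $z$, fix a set $U(z)$ attaining $w_s(Q,z)$, and put
\[
E_f=\{z:M(f,z)\cap U(z)\ne\varnothing\}.
\]
The trace of $E_f$ on $v\ge d$ examples is determined by the mistakes of $f$ on at most $vs$ next-token examples. By the Sauer--Shelah lemma there are at most $(evs/d)^d$ traces, so $\{E_f\}$ has VC dimension $O(d\log(2s))$. The set $E_{\widehat f_{S'}}$ avoids $S'$, and it contains $z$ with probability $w_s(Q,z)$. We apply Lemma~\ref{lem:known}(a), and for $s=T$ we integrate Lemma~\ref{lem:known}(b) with $\Gamma(2m)\le(2enT/d)^d$. This gives
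\begin{equation}
\label{eq:fresh}
\E_{z\sim\mu}w_s(Q,z)^2\lesssim\frac{d\log(2s)}m,
\qquad
\E_{z\sim\mu}w_T(Q,z)\lesssim\frac{d\log(2enT/d)}m .
\end{equation}

Now let $S$ be a realizable sequence of length $m$, where $2\le m\le n$. Take $\mu=\Unif(S)$, and define $Q$ using $m-1$ draws. These draws miss index $i$ with probability $(1-1/m)^{m-1}\ge1/e$, and conditionally on that event they form a bootstrap of $S_{-i}$. Hence $Q_{S_{-i}}\le eQ$ as measures, and $w_s(Q_{S_{-i}},z_i)\le e\,w_s(Q,z_i)$. Summing over $i$ and using \eqref{eq:fresh}, we see that Lemma~\ref{lem:suffix} applies to the loss $w_s^2$ with $M_0\lesssim d\log(2s)$, and to the loss $w_T$ with $M_0\lesssim d\log(2enT/d)$.

Use failure probability $\delta/(12s^2)$ for $w_s^2$ and $\delta/6$ for $w_T$. These sum to less than $\delta/3$. All the losses are convex in $Q$, so Jensen's inequality transfers the bounds to $\bar Q_S$.
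\end{proof}

\subsection{Pairs and Committees}

In this subsection $Q$ and $z$ are arbitrary, and we write $w_s=w_s(Q,z)$ and $M(f)=M(f,z)$.

\begin{lemma}[A shared first mistake]
\label{lem:pair}
If $f,g\sim Q$ are independent, then $M(f)$ and $M(g)$ are nonempty and have the same minimum with probability at most $\sum_{s\ge1}w_s^2/s^2$.
\end{lemma}

\begin{proof}
Let $\pi_1\ge\dots\ge\pi_T$ be the probabilities of the events $\{\min M(f)=t\}$, in decreasing order. These events are disjoint, and the event for $t$ implies $t\in M(f)$. Hence $s\pi_s\le\pi_1+\dots+\pi_s\le w_s$. The probability in question is $\sum_s\pi_s^2$.
\end{proof}

\begin{lemma}[Mistakes of a committee]
\label{lem:committee}
Let $A$ be the plurality vote of $N$ independent draws from $Q$, where $N\ge16$ is divisible by $4$. Then $\Pr[M(A)\ne\varnothing]\le21w_s^2$ for $s=\lceil2^8T^{8/N}\rceil$.
\end{lemma}

\begin{proof}
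Start with $U=\varnothing$. As long as some step $t$ has
\[
p_t:=\Pr_{f\sim Q}[\,t\in M(f),\ M(f)\cap U=\varnothing\,]>1/s,
\]
add one such step to $U$. Each addition increases $\Pr[M(f)\cap U\ne\varnothing]$ by more than $1/s$. The process therefore ends with $|U|\le s$ and $p_t\le\min\{1/s,w_1\}$ for all $t$.

Let $X$ count the members that err somewhere in $U$. If $A$ errs at $t$, then at least $N/2$ members err there. So either $X\ge N/4$, or at least $N/4$ members err at $t$ and nowhere in $U$. For the first event,
\[
\Pr[X\ge N/4]\le\frac{\E[X(X-1)]}{(N/4)(N/4-1)}\le16\,\frac{N-1}{N-4}\,w_s^2\le20w_s^2 .
\]
For the second, a union bound over steps and sets of members gives
\[
\sum_{t}2^Np_t^{N/4}\le T2^Ns^{-(N/4-2)}w_1^2\le T2^Ns^{-N/8}w_1^2\le w_1^2 .\qedhere
\]
\end{proof}

\subsection{Error and Cost of the Cascade}

We have $\alpha\le\eps$ by assumption. The choice of $J$ then gives
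\begin{equation}
\label{eq:top}
\rho/N_J\le\eps,\qquad N_J\le16+2\rho/\eps,\qquad N_J\alpha\le16\alpha+2\rho .
\end{equation}

\begin{lemma}
\label{lem:one}
Fix $S$ as in Lemma~\ref{lem:profile}. A random cascade $D$ satisfies $\E\err(D)\lesssim\alpha+\rho/N_J\le2\eps$ and $\E\cost(D)-2\lesssim\Lambda$.
\end{lemma}

\begin{proof}
Let $\beta_j$ be the probability that $M(A_j,z)\ne\varnothing$, over $A_j$ and $z\sim P$. Lemmas~\ref{lem:profile} and~\ref{lem:committee} give
\[
\beta_0\lesssim\eta,\qquad\beta_j\lesssim\alpha+\rho/N_j\quad(j\ge1).
\]

\emph{Error.} Fix $z=(x,y)$. Put $\sigma_0=1$, and let $\sigma_{j+1}$ be the first $t\ge\sigma_j$ at which $A_j$ and $B_j$ disagree on the target prefix $x\circ y_{1:t-1}$, or $\infty$ if there is none. Then $\sigma_j$ depends only on the committees below level $j$. As long as its output is correct, the decoder enters level $j$ at step $\sigma_j$. Suppose that it emits its first wrong token at step $t$ and level $j$. If $j<J$, then $t$ is the first mistake, from $\sigma_j$ onward, of both $A_j$ and $B_j$.

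For $j=0$, Lemmas~\ref{lem:pair} and~\ref{lem:profile} bound the probability of this event, averaged over $z$, by a constant times
\[
\sum_{s\ge1}\frac1{s^2}\Bigl(\alpha+\frac{d\log s}n\Bigr)\lesssim\alpha .
\]
For $1\le j<J$, condition on $A_j$ and the lower levels. They determine the only possible $t$, and $B_j$ errs at that step with probability at most $2^{N_j}w_1^{N_j/2}=(4w_1)^{N_j/2}$. If $w_1\le1/8$, the sum over $j\ge1$ is at most $16w_1^2\sum_{j\ge1}2^{2-N_j/2}\le16w_1^2$. If $w_1>1/8$, every probability is at most $64w_1^2$. These levels together therefore contribute at most $64\,\E_zw_1^2\lesssim\alpha$. Level $J$ contributes at most $\beta_J$, which proves the error bound.

\emph{Cost.} A run that stays at level $0$ has cost $2$. A run that ends at level $j\ge1$ evaluates each committee at most once per step, so its cost lies between $2$ and $2\sum_{i\le j}N_i\le4N_j$. A correct run reaches level $j$ only if $A_{j-1}$ or $B_{j-1}$ errs on a target prefix. Charging $4N_J$ to every incorrect run, we obtain
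\[
\E\cost(D)-2\le4N_J\,\E\err(D)+\sum_{j=1}^J4N_j\min\{1,2\beta_{j-1}\}
\lesssim\eta+\rho+N_J\alpha+\sum_{j=2}^J\min\{N_j,\rho\}.
\]
In the last sum, the terms with $N_j\le\rho$ total at most $2\rho$. The others have $\rho<N_j<2\rho/\eps$, so there are $O(\log(1/\eps))$ of them. Now apply \eqref{eq:top}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Fix $S$ as in Lemma~\ref{lem:profile}. Scores are nonnegative, and by Lemma~\ref{lem:one} the population score of a random cascade has expectation $O(1)$. By Markov's inequality and independence, some cascade among the $R$ has population score $O(1)$, except with probability $2^{-R}\le\delta/3$.

Since $\Lambda\ge\max\{\alpha,\rho\}$, \eqref{eq:top} bounds every score by $1/\eps+4N_J/\Lambda\le73/\alpha$. By Bernstein's inequality, except with probability $\delta/3$ over $V$, the population score $\psi$ and empirical score $\widehat\psi$ of every cascade satisfy
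\[
|\widehat\psi-\psi|\le\frac\psi2+O\Bigl(\frac{\log(6R/\delta)}{\alpha n}\Bigr)=\frac\psi2+O(1).
\]
The selected cascade therefore has population score $O(1)$, which gives both bounds. The last assertion follows from $d/n\le\alpha\le\eps\le1/e$, as $v\log(1/v)$ is increasing on $(0,1/e]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}

Write $\ell=\log(1/\eps)$, $\theta=\sqrt{\eps\ell}$, $\Delta=(k-2)_+$, and $W=T/\eps$. For $\eps\le1/e$ we have $\eps\le\theta\le1$ and $\theta\ell\le2$.

\subsection{The Upper Bound}

Let $n\ge A(\Phi_1+\Phi_2+\Phi_3)$ be divisible by $4$, where $A$ is a large constant, and use $2n$ examples. Apply Theorem~\ref{thm:cascade} with confidence $\delta/2$ and with a small constant multiple of $\eps$. Also train one generator on all of $S$, and apply Lemma~\ref{lem:known}(b) to it with $\Gamma(2n)\le(2enT/d)^d$. For a universal $C_1$, with probability at least $1-\delta$,
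\[
\err(D)\le\eps/2,\qquad\cost(D)\le2+C_1\Lambda,\qquad\err(\widehat f_S)\le C_1\eta .
\]
Put $\lambda=\eps/(2C_1\eta)$. If $\lambda\ge1$, output $\widehat f_S$. Otherwise, answer each prompt by $\widehat f_S$ with probability $\lambda$ and by $D$ with the remaining probability. This has error at most $\eps$ and cost at most $2-\lambda+C_1\Lambda$. It remains to verify that
\begin{equation}
\label{eq:need}
(2-k)_+\le\lambda/2\qquad\text{and}\qquad C_1\Lambda\le\Delta+\lambda/2 .
\end{equation}

We have $\alpha\le\eps/A$ and $\frac dn\log\frac{\eps n}d\le\eps/\sqrt A$, the latter by $\log v\le\sqrt v$. Hence
\[
\eta\le\frac{2\eps}{\sqrt A}+\frac{d\log W}n\le\rho+\frac{3\theta^2}{\sqrt A}.
\]
The first of these inequalities and $n\ge A\Phi_2$ give $(2-k)_+\eta\le3\eps/\sqrt A$. This proves the first part of \eqref{eq:need} for large $A$.

Next, $n\ge A\Phi_3$ says that $\rho\ell\le(\Delta+\theta)/A$, so $\Lambda\le5(\Delta+\theta)/\sqrt A$. If $\Delta\ge\theta$, then $C_1\Lambda\le\Delta$ for large $A$. If $\Delta<\theta$, then $\eta\le2\theta/\ell+3\theta^2\le8\theta/\ell$, so $\lambda\ge\theta/(16C_1)$. In this case $C_1\Lambda\le10C_1\theta/\sqrt A\le\lambda/2$ for large $A$. \qed

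\subsection{A Random Class with Many Noise Levels}

For the lower bound, assume the hypotheses of Theorem~\ref{thm:law} with $C$ large. Fix a sample size $n$ with
\begin{equation}
\label{eq:range}
d/\eps\le n\le(d\log W)/\eps .
\end{equation}
Put $h=\lfloor d/16\rfloor$ and $s=4h$, so that $d/8\le s\le d/4$. We use two tokens, $0$ and $1$. The prompts are distinct strings of a common length, partitioned into sets $X_0,X_1,\dots,X_H$. A \emph{point} is a pair $(x,t)$ of a prompt and a step. Each point receives a uniform target bit $y_{x,t}$. These bits and all the Bernoulli variables below are independent.

\paragraph{The Tiers.}
For $j\ge1$, let
\[
L_j=2^{j-1}\Bigl\lceil\frac{160\eps n}h\Bigr\rceil,\qquad
\mu_j=\frac{hL_j}{40n},\qquad
\kappa_j=\frac{\log_2T}{4L_j},\qquad
\omega=\kappa_j\mu_j=\frac{h\log_2T}{160n}.
\]
Then $4\eps\le\mu_1\le8\eps$, and $\omega=\Theta(\rho)$. Let $H\ge0$ be the number of indices $j$ with $\mu_j\le\min\{1,\omega\}/16$. We have
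\begin{equation}
\label{eq:H}
\sum_{j=1}^H\mu_j\le\frac18,\qquad
\kappa_j\ge16\ \ (j\le H),\qquad
2^H\ge\frac{\min\{1,\omega\}}{128\eps}.
\end{equation}
In particular, $T\ge2^{64}$ if $H\ge1$. For $1\le j\le H$, tier $X_j$ has $hL_j$ prompts, each of probability $1/(40n)$. Write $X_{\le j}=X_1\cup\dots\cup X_j$, and call its subsets the \emph{nodes of depth $j$}. There are at most $2^{2hL_j}=2^{sL_j/2}$ such nodes.

For each point $(x,t)$ with $x\in X_j$, each $i\in[j]$, and each node $\nu$ of depth $i$, draw a mark $\xi_i(x,t,\nu)\sim\mathrm{Bernoulli}(2^{-L_i})$. For $B\subseteq X_{\le H}$, define the noise
\[
e_B(x,t)=\1\{x\notin B\}\prod_{i=1}^j\xi_i(x,t,B\cap X_{\le i}),\qquad x\in X_j .
\]

\paragraph{The Sparse Part.}
The remaining probability is spread uniformly over a set $X_0$ of $\lceil n/\eps\rceil$ prompts. Put
\[
\gamma=\min\Bigl\{\frac12,\frac{s\log W}{16n}\Bigr\},\qquad q=\frac\gamma T,\qquad K=\lfloor W^{s/4}\rfloor .
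\]
By \eqref{eq:range}, $q\le(\log W)/W\le W^{-1/2}$. For $a\in[K]$, $x\in X_0$, and $t\in[T]$, draw $e_a(x,t)\sim\mathrm{Bernoulli}(q)$. Let $e_0\equiv0$.

\paragraph{The Class and the Oracle.}
For $a\in\{0,\dots,K\}$ and $B\subseteq X_{\le H}$, define $f_{a,B}$ on strings $x\circ u$ with $|u|=t-1<T$ by
\[
f_{a,B}(x\circ u)=
\begin{cases}
y_{x,t}\oplus e_a(x,t),&x\in X_0,\\
y_{x,t}\oplus e_B(x,t),&x\in X_{\le H},
\end{cases}
\]
and let it be $0$ on all other strings. These generators form $\Fc$. The target is $f_{0,X_{\le H}}$, which has no noise.

On a sequence $S'$ of examples from $P$, the oracle returns $f_{a,B}$, where $B$ is the set of tier prompts in $S'$. The index $a$ is the least element of $[K]$ such that $e_a$ vanishes at all steps of all prompts of $S'$ in $X_0$, and $a=0$ if there is none. This generator is consistent with $S'$. On other realizable samples, the oracle makes any fixed consistent choice.

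\begin{lemma}[Dimension]
\label{lem:vc}
With probability at least $0.99$, the class $\Fc$ has VC dimension at most $d$.
\end{lemma}

\begin{proof}
Duplicating points and adding the fixed bits $y_{x,t}$ do not change the VC dimension. It is therefore at most the sum of the dimensions of $\{e_a\}$ and $\{e_B\}$.

The sparse part has at most $2nW\le2dW^3$ points, and hence at most $(16eW^3)^s\le W^{4s}$ sets of $s$ points. For a given set, the probability that at least $20$ of the functions $e_a$ equal $1$ throughout it is at most $(Kq^s)^{20}\le W^{-5s}$. Except with probability $W^{-s}$, this happens for no set. Shattering $s+5$ points would require $32$ such functions, so the dimension of $\{e_a\}$ is then at most $s+4\le d/2$.

Now suppose $H\ge1$. The tiers have at most $2hL_HT\le sT^2$ points, and hence at most $T^{3s}$ sets $Z$ of $s$ points. Given $Z$, let $j$ be the lowest tier that it meets. Call a node $\nu$ of depth $j$ \emph{alive for $Z$} if $\xi_j(x,t,\nu)=1$ for all $(x,t)\in Z$. These marks exist because every point of $Z$ lies in tier $j$ or higher. Nodes are alive independently, each with probability $2^{-sL_j}$. For $r=\lceil8\log_2T\rceil$, the probability that at least $r$ nodes are alive is at most
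\[
\bigl(2^{sL_j/2}\,2^{-sL_j}\bigr)^r\le2^{-rs/2}\le T^{-4s}.
\]
Except with probability $T^{-s}$, every $Z$ has fewer than $r$ alive nodes.

On this event, suppose that $\{e_B\}$ shatters $s+b$ points. Let $Z$ consist of $s$ of them in the highest tiers, and let $j$ be its lowest tier. The other $b$ points lie in tiers at most $j$, where $e_B$ depends only on the node $B\cap X_{\le j}$. If $e_B=1$ throughout $Z$, this node is alive. Hence $2^b<r$, and $b\le3+\log_2\log_2T\le d/4$. So $\{e_B\}$ also has dimension at most $d/2$.
\end{proof}

\subsection{The Cost of Reading a Noisy Chain}

Run a learner on this random instance. Call a prompt \emph{seen} if it occurs in the training sample. Let $\Vc$ consist of the sequence of training prompts, the learner's coins, and all target bits, noise bits, and marks attached to seen prompts. Then $\Vc$ determines the decoder and the indices $(a,B)$ of its stored generators. Every such $B$ consists of seen prompts. Given $\Vc$, the variables attached to unseen prompts keep their original product law.

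Let $\mathcal G$ be the event that some $e_a$ with $a\in[K]$ vanishes on all seen prompts of $X_0$. It is determined by $\Vc$, and on it every stored generator has $a\ne0$. Given the training prompts, each $a$ qualifies independently with probability at least $(1-q)^{nT}\ge e^{-2\gamma n}\ge W^{-s/8}$. Thus $\Pr[\mathcal G]\ge1-\exp(-W^{s/8}/2)\ge0.99$.

\begin{lemma}[Reading a chain]
\label{lem:read}
Fix $\Vc$, an unseen prompt $x$, and the decoder's coins. If $x\in X_j$ with $j\ge1$, put $p=2^{-2L_j}$. If $x\in X_0$, assume $\mathcal G$ and put $p=q$. Let $k_t$ be the number of evaluations at strings $x\circ u$ with $|u|=t-1$. Conditionally on the transcript of evaluations and answers, the output is correct with probability at most
\[
\exp\Bigl(-\frac12\sum_{t=1}^Tp^{k_t}\Bigr).
\]
\end{lemma}

\begin{proof}
Each answer at step $t$ is $y_{x,t}$ plus a noise bit, modulo two. The noise bit is indexed by some $a\in[K]$ if $x\in X_0$, and by a node of depth $j$ not containing $x$ if $x\in X_j$.

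We claim that any $m$ noise bits with distinct indices take each value in $\{0,1\}^m$ with probability at least $p^m$. On $X_0$ this follows from independence and $q\le1/2$. On $X_j$, require the marks of all ancestors of the $m$ nodes to be $1$, and require the marks of the nodes themselves to take the prescribed values. There are at most $m$ ancestors at each depth, and $2^{-L_j}\le1/2$. This event therefore has probability at least $2^{-m(L_1+\dots+L_j)}\ge p^m$.

With the coins fixed, a possible transcript occurs exactly when all of its listed answers are the true ones. That is an intersection over $t$ of events involving only the variables attached to $(x,t)$. The steps thus remain independent given the transcript. At step $t$, let $v\in\{0,1\}^m$ list the answers for the $m\le k_t$ distinct indices used, and let $\pi$ be the prior law of those noise bits. For either bit $b$,
\[
\Pr[y_{x,t}=b\mid\text{transcript}]=\frac{\pi(v\oplus b)}{\pi(v\oplus0)+\pi(v\oplus1)}\ge\frac{p^{k_t}}2,
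\]
where $b$ is added to every coordinate. Any fixed output is therefore correct with probability at most $\prod_t(1-p^{k_t}/2)$.
\end{proof}

\begin{proposition}
\label{prop:lower}
Suppose that a learner with $n$ examples achieves $\err\le\eps$ and $\cost\le k$ with probability at least $1/2$ on every instance of dimension at most $d$. Then
\[
k-2\ \ge\ \frac{H\omega}8-\frac{161\eps}\gamma .
\]
\end{proposition}

\begin{proof}
For the realized instance and decoder, let $r(x)$ and $c(x)$ be the error probability and the expected cost on $x$, over the decoder's coins only. We bound $\sum_xP(x)(c(x)-2)$ from below on each part.

\emph{The sparse part.} Fix $\Vc$ in $\mathcal G$. Let $g(x)$ be the expectation of $(2-\text{cost of the run})_+$ over the decoder's coins. In a run of cost $c$, at least $T(2-c)_+/2$ steps have $k_t\le1$. By Lemma~\ref{lem:read}, on an unseen $x\in X_0$ such a run errs with conditional probability at least
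\[
1-\exp\bigl(-\gamma(2-c)_+/4\bigr)\ge\gamma(2-c)_+/8 .
\]
Let $Y=\sum P(x)r(x)$ and $G=\sum P(x)g(x)$, both summed over unseen $x\in X_0$. It follows that $\E[Y\mid\Vc]\ge\gamma\,\E[G\mid\Vc]/8$.

Given $\Vc$, the terms of $Y$ are independent and lie in $[0,\eps/n]$. If $\E[Y\mid\Vc]\ge2\eps$, Chebyshev's inequality gives $\Pr[Y\le\eps\mid\Vc]\le2/n\le1/10$. Otherwise $\E[G\mid\Vc]\le16\eps/\gamma$, and Markov's inequality gives $\Pr[G>160\eps/\gamma\mid\Vc]\le1/10$. The seen prompts in $X_0$ have total mass at most $\eps$. So, outside an event of conditional probability at most $1/10$,
\begin{equation}
\label{eq:sparse}
\err(D)\le\eps\quad\Longrightarrow\quad\sum_{x\in X_0}P(x)(c(x)-2)\ge-G-2\eps\ge-\frac{161\eps}\gamma .
\end{equation}

\emph{The tiers.} There is nothing to prove if $H=0$, so let $H\ge1$. For an unseen $x\in X_j$, let $b(x)$ be the probability over the decoder's coins that the run is correct and has cost at most $\kappa_j$. For a seen $x$, put $b(x)=1$. By convexity, a run of cost at most $\kappa_j$ has $\sum_tp^{k_t}\ge Tp^{\kappa_j}=\sqrt T$. A tier prompt is seen with probability at most $1/40$. Lemma~\ref{lem:read} therefore gives
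\[
\E\,b(x)\le\frac1{40}+e^{-\sqrt T/2}\le\frac1{20}.
\]
The variable $Z=\sum_{j=1}^H\kappa_j\sum_{x\in X_j}P(x)b(x)$ thus has mean at most $H\omega/20$, and $Z\le H\omega/2$ with probability at least $9/10$.

For $x\in X_j$ we have $c(x)\ge\kappa_j(1-b(x)-r(x))$. Moreover, $\kappa_j\eps\le\kappa_1\eps\le\omega/4$, and $2\mu_j\le\omega/8$. When $Z\le H\omega/2$, it follows that
\begin{equation}
\label{eq:tiers}
\err(D)\le\eps\quad\Longrightarrow\quad
\sum_{x\in X_{\le H}}P(x)(c(x)-2)\ge H\omega-\frac{H\omega}2-\frac\omega4-\frac{H\omega}8\ge\frac{H\omega}8 .
\end{equation}

By Lemma~\ref{lem:vc}, the learner succeeds on the random instance with probability at least $0.99/2$. The probability that $\mathcal G$, \eqref{eq:sparse}, or \eqref{eq:tiers} fails is at most $0.21$. So there is an outcome on which the learner succeeds and both implications hold. Adding their conclusions proves the proposition.
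\end{proof}

\subsection{Completing the Lower Bound}

The classical PAC lower bound \cite{BEHW,EHKV} gives $n^\star(k)\gtrsim\Phi_1$. To apply it, take generators that emit a class label followed by zeros. A randomized decoder can be replaced by its most likely output on each prompt, which at most doubles its error.

Let $n=\max\{n^\star(k),\lceil d/\eps\rceil\}$, so that $n\lesssim n^\star(k)$. We must show that $n\gtrsim\Phi_2$ and $n\gtrsim\Phi_3$. Both quantities are at most $(d\log W)/\eps$, so we may assume \eqref{eq:range}. A learner can discard examples, so Proposition~\ref{prop:lower} applies. Substituting the value of $\gamma$, we obtain a universal $C_2$ such that
\begin{equation}
\label{eq:master}
k-2\ \ge\ \frac{H\omega}8-C_2\eps-C_2\frac{\eps n}{d\log W}.
\end{equation}

\emph{The term $\Phi_3$.} The claim is that $\rho\ell\lesssim\Delta+\theta$, so we may assume $\rho\ell>\theta$, that is, $\rho>\sqrt{\eps/\ell}$. By \eqref{eq:H}, $2^H\gtrsim1/\sqrt{\eps\ell}$. Since $\eps\le1/C$ with $C$ large, this gives $H\gtrsim\ell$, and hence $H\omega\gtrsim\rho\ell$. Also $\eps\le\theta$ and $\eps n/(d\log W)\le\eps/\rho\le\theta$. The claim now follows from \eqref{eq:master}.

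\emph{The term $\Phi_2$.} Let $k<2$. If $2-k\ge2C_2\eps$, then \eqref{eq:master} gives $(2-k)/2\le C_2\eps n/(d\log W)$, which says that $n\gtrsim\Phi_2$. Otherwise $\Phi_2\le2C_2\,d(\log T+\ell)$. For $k<2$ we have $d\log T\le\Phi_3$, and $d\ell\le\Phi_1$. Hence $\Phi_2\lesssim\Phi_1+\Phi_3\lesssim n$. \qed

\section{Additional Related Work}

\paragraph{Voting in PAC Learning.}
For binary classification, three independent consistent classifiers give an optimal learner \cite{AHLZ,RZ}. Consulting the third only when the first two disagree gives cost $2+o(1)$ for $T=1$, and is the starting point of our cascade. The same arrangement appears in Schapire's boosting construction \cite{Schapire}. Larsen~\cite{Larsen} proved that bagging is optimal, and H{\o}gsgaard~\cite{Hogsgaard} studied the training and inference complexity of optimal learners. Montasser~\cite{Montasser} proved a lower bound on the number of oracle calls in robust learning, also by hiding a random class from the learner. That bound counts calls during training, which are free in our model. The $O(d\log(2s))$ dimension bound used in Lemma~\ref{lem:profile} is familiar from multi-instance learning \cite{ST}.

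\paragraph{Cascades and Adaptive Voting.}
Passing difficult inputs to more expensive predictors is a standard technique \cite{VJ}. Kolawole et al.~\cite{ABC} use disagreement within an ensemble as the signal to escalate. Their analysis assumes that agreement on a wrong answer is rare. Lemmas~\ref{lem:profile} and~\ref{lem:pair} prove such a property for consistent generators, at a rate free of $T$. Adaptive self-consistency \cite{Aggarwal} stops sampling whole chains once a majority is clear. Meyerson et al.~\cite{Meyerson} vote sequentially at each step of a long task, at total cost $\Theta(T\log T)$ under a fixed per-step error rate. These works treat the models as given, whereas Theorem~\ref{thm:law} relates the cost to the amount of training data.

\paragraph{Computing with Noisy Queries.}
Lemma~\ref{lem:read} is in the tradition of noisy decision trees, where $\Theta(T\log T)$ queries are needed to recover $T$ bits under constant noise \cite{FRPU}. The additional constraint here is that the noise must come from a class of small VC dimension, at many rates simultaneously. Lemma~\ref{lem:vc} shows that this is possible.

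\end{document}
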